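\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hini}{h_{\mathrm{ini}}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\title{Generalization error induced by initialization beyond linearization:\\ the cost of forgetting is the width}
\author{Claude}
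\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomly initialized deep neural network (DNN) computes a random function. Zhang, Xu, Luo and Ma showed for the linearized network that part of this function survives training and adds to the generalization error. Their experiments suggested that the same happens without linearization. We prove that it does, and we find where it stops. With high probability, \emph{every} network in an explicit ball around the initialization has an error that includes the energy of the high-frequency part of the initial output. This holds at any depth for analytic activations such as tanh and GELU, and at depth two for all Lipschitz activations. For high-dimensional spherical inputs and polynomial width $m$, the squared radius of the ball is of order $m/\log m$, whereas Taylor expansion reaches only $\sqrt m$. Consequently, for every target, every loss and any amount of data, gradient flow needs time of order $m/\log m$ or more to bring the test error below a constant. The interpolant nearest to the initialization needs as many samples. The thresholds for distance, time and sample size are all sharp up to logarithms. Antisymmetrical initialization removes the obstruction, which gives a separation of arbitrary polynomial order.
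\end{abstract}

\section{Introduction}

Under the usual variance scalings, the output $\hini$ of an untrained DNN is a random function of order one that has nothing to do with the target. To generalize, the network has to get rid of it. \citet{zhang2020} analyzed this task in the neural tangent kernel (NTK) regime \citep{jacot2018}, where the network is replaced by its first-order Taylor expansion in the parameters. They proved that the expected generalization error is the error obtained from a zero initial output, plus the energy of the part of $\hini$ that the training inputs fail to determine. They identified this part with the high frequencies of $\hini$, and designed antisymmetrical initialization (ASI) to remove it. For networks that are not linearized, their evidence was experimental.

Their proof rests on superposition, which a real network does not obey. At width $m$ and distance $R$ from the initialization, the Taylor remainder can be of order $R^2/\sqrt m$. It is therefore as large as $\hini$ already at $R=m^{1/4}$. On the other hand, each initial layer has operator norm of order $\sqrt m$, and erasing the output layer costs distance $\sqrt m$. Between these two scales the nonlinear terms are large, and a network with about $m^2$ parameters might use them to cancel its initial output. We show that it cannot, whatever the training algorithm. We obtain four results.

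i) \emph{Inheritance} (Theorem~\ref{thm:inherit}). For any input distribution and any target, an additive decomposition of the error holds simultaneously for all parameters in a ball around the initialization. The radius is set by an effective rank of the covariance of $\hini$.

ii) \emph{Lower bounds} (Theorem~\ref{thm:distance} and Corollary~\ref{cor:cost}). For spherical inputs in high dimension and polynomial width, every network within distance $c\sqrt{m/\log m}$ of the initialization has test error bounded below by a constant. Gradient flow needs time $\Omega(m/\log m)$, and the nearest interpolant needs $\Omega(m/\log m)$ samples.

iii) \emph{Sharpness} (Theorem~\ref{thm:sharp}). For the zero target, squared distance $O(m)$, time $O(m)$ and slightly more than $m\log m$ samples suffice. The cost of forgetting is thus governed by the width, rather than by the number of parameters.

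iv) \emph{Separation} (Theorem~\ref{thm:asi}). At width $d^K$ with $K\ge3$, a tanh network with ASI learns a linear function of $d$ variables in time and sample size nearly linear in $d$. Without ASI it needs time nearly $d^K$, even with unlimited data.

\section{Related works}

The closest work is \citet{zhang2020}. It supports, for the linearized model, the postulate of \citet{xu2020} that a trained DNN keeps the high frequencies of its initial output. \citet{chen2024} extended that analysis to early stopping and showed that infinitely wide ReLU networks with standard initialization suffer a curse of dimensionality. \citet{adlam2020} computed the contribution of the initial output for a linearized two-layer model in high dimension. Experiments on this contribution appear in \citet{geiger2020} and \citet{lee2020}, and \citet{das2026} ask whether deep networks forget their initialization.

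Results on linearized models transfer to finite width through approximation theorems. For square-loss gradient flow without conditioning assumptions, \citet{boix2023}, improving on \citet{chizat2019}, validate the NTK approximation for times $t\ll\sqrt m$ in smooth two-layer networks. Their bound is tight for general smooth models. At distance $m^{1/4}$ the quadratic term already changes what a network can learn \citep{bai2020}. Our lower bounds reach time $m/\log m$ and are not tied to a loss or an algorithm. We know of no earlier result of this kind for the error induced by initialization. \citet{wojtowytsch2020} also deduce slow training from a bound on the movement of the parameters. Their obstruction is a hard target, whereas ours applies to every target.

Our proofs draw on several existing ideas. \citet{daniely2019} bound the sample complexity of smooth networks near reference weights by means of unbiased randomized descriptions, and \citet{daniely2024} treat Lipschitz activations at depth two. We build a nearly unbiased randomization from complex Gaussian noise, a device from the statistics of measurement error \citep{stefanski1989}. We obtain uniformity from the PAC-Bayes inequality, used as a tool for suprema as in \citet{oliveira2016}. Here that inequality is applied to the randomness of the initial output layer rather than to the sample. The main difficulty is that the function to be cancelled and the class of available corrections depend on the same random weights.

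\section{Preliminary}

\subsection{Notations}

Inputs follow a probability measure $\mu$ on the unit ball of $\R^d$, and $f\in L^2(\mu)$ is the target. We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\mu)$. The symbol $|\cdot|$ denotes the Euclidean norm of all entries of a vector or of a tuple of matrices. Operator and Hilbert--Schmidt norms carry the subscripts $\op$ and $\HS$.

A training set $S$ consists of independent inputs $x_1,\dots,x_n\sim\mu$ with labels $f(x_i)$, drawn independently of the initialization. A subscript $S$ means that $\mu$ is replaced by the empirical measure. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the activation $\sigma$, the depth $L$ and the bias scale $\beta$ introduced next.

\subsection{DNN and its initialization}

Fix $L\ge2$, $\beta\in[0,1]$ and a width $m\ge\max(d,2)$. The network is
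\[
\phi^{[0]}=(x,\beta),\qquad z^{[l]}=W^{[l]}\phi^{[l-1]}\in\R^m,\qquad
\phi^{[l]}=\big(\sigma(z^{[l]})/\sqrt m,\ \beta\big)\quad(1\le l\le L-1),
\]
with output $h_\theta(x)=a\cdot\phi_W(x)$, where $\phi_W=\phi^{[L-1]}$. The parameters are $\theta=(W,a)\in\R^M$, with $W=(W^{[1]},\dots,W^{[L-1]})$. The coordinate $\beta$ provides the biases. The entries of $\theta_0=(W_0,a_0)$ are independent $N(0,1)$ variables, and $\hini=h_{\theta_0}$. This is the NTK parametrization. We always assume one of the following.
\begin{itemize}
\item[(A)] The depth is arbitrary. The activation extends holomorphically to a neighborhood of a strip $\{|\im z|\le b\}$, $b>0$, and $\sigma'$ is bounded on the strip. Examples are tanh, sigmoid, softplus, SiLU and GELU.
\item[(B)] The depth is $L=2$ and $\sigma$ is Lipschitz. An example is ReLU.
\end{itemize}
Let $\cG$ be the set of $W$ with $\norm{W^{[l]}}_\op\le3\sqrt m$ for all $l$. The standard bound for Gaussian matrices gives $\Prob(W_0\in\cG)\ge1-Ce^{-cm}$.

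\subsection{Training}

A gradient flow $\dot\theta=-\nabla\cL(\theta)$ started at $\theta_0$ satisfies $\int_0^t|\dot\theta|^2=\cL(\theta_0)-\cL(\theta(t))$. If $\cL\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:energy}
|\theta(t)-\theta_0|^2\le t\,\cL(\theta_0).
\end{equation}
For nonsmooth $\sigma$, a gradient flow means any absolutely continuous curve that satisfies this energy identity and $\dot a=-\nabla_a\cL$. The mean squared error is $\cL_S(\theta)=\frac12\norm{h_\theta-f}_S^2$. We also consider the \emph{nearest interpolant}, a solution of
\begin{equation}\label{eq:nearest}
\min_\theta|\theta-\theta_0|\quad\text{subject to}\quad h_\theta(x_i)=f(x_i),\quad i=1,\dots,n.
\end{equation}
\citet{zhang2020} characterize training by this problem for the linearized network. We pose it for the network itself.

\section{Inheritance of the initial output}

Define $\Phi_W:\R^{m+1}\to L^2(\mu)$ by $\Phi_Wv=v\cdot\phi_W$. Given $W_0$, the function $\hini$ is centered Gaussian with covariance $\Sigma=\Phi_{W_0}\Phi_{W_0}^*$. Let $Q$ be an orthogonal projection of $L^2(\mu)$, for instance onto a band of frequencies or onto the small eigenvalues of $\Sigma$. Put
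\[
\tau^2=\tr(Q\Sigma Q),\qquad\lambda=\norm{Q\Sigma Q}_\op,\qquad r=\tau^2/\lambda\le m+1 .
\]
Thus $\tau^2$ is the expected energy of $Q\hini$. The effective rank $r$ counts the directions over which this energy is spread. The following theorem is proved in Appendix~\ref{app:inherit}.

\begin{thm}\label{thm:inherit}
Fix $W_0\in\cG$, a target $f\in L^2(\mu)$, a projection $Q$ with $\tau>0$, and $\eta\in(0,1)$. With probability at least $1-Ce^{-c\eta^2r}$ over $a_0$, every $\theta$ with
\[
|\theta-\theta_0|^2\le\frac{c\,\eta^2\tau^2r}{\log m}
\]
satisfies
\begin{equation}\label{eq:corr}
\big|\ip{h_\theta-f}{Q\hini}-\tau^2\big|\le\eta\big(\tau^2+\norm{h_\theta-f}^2\big)
\end{equation}
and
\begin{equation}\label{eq:decomp}
1-\eta\le\frac{\norm{h_\theta-f}^2}{\norm{h_\theta-Q\hini-f}^2+\tau^2}\le1+\eta .
\end{equation}
In particular, $\norm{h_\theta-f}^2\ge(1-\eta)\tau^2$ throughout the ball.
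\end{thm}

By \eqref{eq:corr}, a network whose error is comparable to $\tau$ still contains $Q\hini$ with coefficient close to one. This is a precise form of the postulate of \citet{xu2020}. Inequality \eqref{eq:decomp} is the nonlinear counterpart of the decomposition of \citet{zhang2020}. It says that the error is essentially $\tau^2$ plus the error that remains after subtracting $Q\hini$.

Since the statement is uniform in $\theta$, the parameters may be chosen with full knowledge of $f$, $\mu$ and $\theta_0$. The loss, the optimizer and the sample size matter only through the distance traveled. The constants do not depend on $\mu$ or $d$.

\section{Cost of forgetting the initial output}\label{sec:cost}

In this section and the next, $\mu$ is uniform on the unit sphere, $\sigma$ is not affine, and $d\to\infty$ with $d\le m\le d^K$ for a fixed $K$. Constants may also depend on $K$, and the target may change with $d$. ``With high probability'' means with probability tending to one. We use the truncated error
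\[
\Err(h)=\int\min\{1,(h-f)^2\}\,d\mu\le\norm{h-f}^2 .
\]
A lower bound on $\Err$ shows that the network is wrong on a fixed fraction of inputs. Proofs are in Appendices~\ref{app:lower} and~\ref{app:sharp}.

\begin{thm}\label{thm:distance}
There are constants $\varepsilon,c>0$ such that, for every target $f$, the following hold with high probability.
\begin{itemize}
\item[(i)] For some $k\ge cm$, the projection $Q$ onto the orthogonal complement of the top $k$ eigenfunctions of $\Sigma$ has $\tau^2\ge\varepsilon$ and $r\ge cm$.
\item[(ii)] Every $\theta$ with $|\theta-\theta_0|^2\le cm/\log m$ has $\Err(h_\theta)\ge\varepsilon$.
\end{itemize}
\end{thm}

Combine (i) with Theorem~\ref{thm:inherit} and let $\eta\to0$ slowly. Then, with high probability and uniformly over any ball of squared radius $o(m/\log m)$ around $\theta_0$,
\[
\norm{h_\theta-f}^2=(1+o(1))\big(\norm{h_\theta-Q\hini-f}^2+\tau^2\big),\qquad\tau^2\ge\varepsilon .
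\]
Part (ii) gives lower bounds on the resources needed for training.

\begin{cor}\label{cor:cost}
With high probability the following hold.
\begin{itemize}
\item[(a)] Every gradient flow of every objective $\cL\ge0$ has $\Err(h_{\theta(t)})\ge\varepsilon$ as long as $t\,\cL(\theta_0)\le cm/\log m$.
\item[(b)] Every algorithm whose updates have length at most $\ell$ needs at least $\ell^{-1}\sqrt{cm/\log m}$ updates to reach $\Err<\varepsilon$.
\item[(c)] If $\norm f\le1$ and $n=o(m/\log m)$, then problem \eqref{eq:nearest} is feasible and all its solutions have $\Err\ge\varepsilon$.
\end{itemize}
\end{cor}

For the mean squared error with $\norm f\le1$, the value $\cL(\theta_0)$ is bounded in probability. So (a) covers all $t=o(m/\log m)$, even for training on the population loss.

These bounds hold for every target. The zero target, for which forgetting $\hini$ is the entire task, shows that the thresholds for distance, time and sample size cannot be improved by more than logarithmic factors.

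\begin{thm}\label{thm:sharp}
Let $f=0$ and $n/(m\log m)\to\infty$.
\begin{itemize}
\item[(a)] There is a network with zero error at squared distance $(1+o_P(1))m$ from $\theta_0$.
\item[(b)] For each fixed $T>0$, gradient flow on $\cL_S$ has $\Err(h_{\theta(Tm)})\le1/T+o_P(1)$.
\item[(c)] All solutions of \eqref{eq:nearest} have $\Err=o_P(1)$.
\end{itemize}
\end{thm}

For the zero target, the error of the nearest interpolant therefore stays above a constant until $n$ is about $m$, and vanishes afterwards. At depth $L\ge3$ this transition takes place when $n$ is roughly the square root of the number of parameters.

\section{Separation by antisymmetrical initialization}

The ASI network of \citet{zhang2020} is $H_\Theta=(h_{\theta_1}-h_{\theta_2})/\sqrt2$. Its parameters $\Theta=(\theta_1,\theta_2)$ start at $\Theta_0=(\theta_0,\theta_0)$, so its initial output is zero. Let $k_\infty(x,x')$ be the infinite-width limit of $\phi_{W_0}(x)\cdot\phi_{W_0}(x')$. The next theorem follows from a standard kernel-regime argument, given in Appendix~\ref{app:asi}. We include it so that the two initializations can be compared at the same width.

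\begin{thm}\label{thm:asi}
Assume (A). Let $\norm f\le1$, and let $f$ have norm at most $\Lambda\ge1$ in the reproducing kernel Hilbert space of $k_\infty$. Suppose that
\[
\Lambda^2/t\to0,\qquad t^2\log m/m\to0,\qquad t\log m/n\to0 .
\]
Then gradient flow of the ASI network on the mean squared error satisfies $\Err(H_{\Theta(t)})=o_P(1)$ and $|\Theta(t)-\Theta_0|^2=O_P(t)$.
\end{thm}

For example, take $\sigma=\tanh$, any depth, $f(x)=\sqrt d\,x_1$, and $m=d^K$ with an integer $K\ge3$. The limiting kernel is a power series $\sum_q\chi_q(x\cdot x')^q$ with nonnegative coefficients that do not depend on $d$ \citep{daniely2016}. By the chain rule, $\chi_1$ is a product over layers of Gaussian expectations $\E\,\sigma'(u)\sigma'(u')$, so $\chi_1>0$. Hence we may take $\Lambda^2=d/\chi_1$.

With ASI, the error tends to zero at time $t=d\log d$ with $n=\lceil d\log^3d\rceil$ samples. Without ASI, Corollary~\ref{cor:cost} keeps the error above $\varepsilon$ for all $t=o(d^K/\log d)$, whatever the sample size. The exponent $K$ can be as large as we like.

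\section{Discussion}

The error induced by initialization is a property of the whole neighborhood of $\theta_0$, and it does not depend on the linearity of the dynamics. In the setting of Section~\ref{sec:cost}, no accurate network exists until the parameters have moved, up to a logarithm, as far as the operator norm of an initial layer. Widening the network enlarges this neighborhood, so the lower bound on training time grows with the width. With ASI, the time needed for a simple target does not.

The results have several limits. The constant $\varepsilon$ depends on $K$, and we have not optimized it. Sharpness is proved for the zero target, and harder targets may of course cost more. Mean-field parametrizations have a vanishing initial output and are outside our setting. Finally, ReLU is covered only at depth two. We leave open whether the radius $m^{1/2-o(1)}$ remains valid for deeper ReLU networks, and whether the logarithms can be removed.

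\appendix
\part*{Appendix}

We use standard inequalities for Gaussian measures and empirical processes by name; see \citet{blm2013} and \citet{vershynin2018}.

\section{Inheritance of the initial output}\label{app:inherit}

\subsection{Lemmas}

Under (A), extend $\sigma$ from the strip to all of $\C$ by clipping the imaginary part of its argument to $[-b,b]$. The extension is Lipschitz and commutes with complex conjugation. It defines the network for all $\theta\in\C^M$, with all products taken without conjugation. Under (B), parameters are always real. Put
\[
[W]=m^{-1/2}\max_l\norm{W^{[l]}}_\op,\qquad[\theta]=\max\{[W],\,m^{-1/2}|a|\}.
\]
These are norms, and $\sqrt m\,[\theta]\le|\theta|$.

\begin{lem}\label{lem:lip}
Let $\kappa\ge1$, $[W],[W']\le\kappa$ and $|x|\le1$. Then, for every $l$,
\[
|\phi^{[l]}|\le C\kappa^l,\qquad
|z^{[l]}-z'^{[l]}|+\sqrt m\,|\phi^{[l]}-\phi'^{[l]}|\le C\kappa^{l-1}\sqrt m\,[W-W'].
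\]
If $[\theta],[\theta']\le\kappa$, then $|h_\theta(x)-h_{\theta'}(x)|\le C\kappa^{L-1}|\theta-\theta'|$.
\end{lem}

\begin{proof}
We have $|\phi^{[l]}|\le C+C\kappa|\phi^{[l-1]}|$ and $\sqrt m\,|\phi^{[l]}-\phi'^{[l]}|\le C|z^{[l]}-z'^{[l]}|$. Moreover,
\[
|z^{[l]}-z'^{[l]}|\le\sqrt m\,[W-W']\,|\phi^{[l-1]}|+\kappa\sqrt m\,|\phi^{[l-1]}-\phi'^{[l-1]}|.
\]
Induction on $l$ gives the first claim. The output layer is treated in the same way.
\end{proof}

In particular, $\tau^2\le\tr\Sigma\le C$ when $W_0\in\cG$. The next lemma shows that complex noise of size nearly one per weight leaves the network almost unbiased.

\begin{lem}\label{lem:complex}
Assume (A), and fix $\kappa\ge1$. There are $c_\kappa,C_\kappa>0$ with the following property. Let $\theta$ be real with $[\theta]\le\kappa$. Let $\zeta=(\zeta_W,\zeta_a)\in\C^M$ have independent $N(0,s^2)$ real and imaginary parts, where $s^2\le c_\kappa/\log m$. Then, at every $x$ with $|x|\le1$,
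\begin{align*}
|\E\phi_{W+\zeta_W}-\phi_W|&\le s/m,&\E|\phi_{W+\zeta_W}-\phi_W|^2&\le C_\kappa s^2,\\
|\E h_{\theta+\zeta}-h_\theta|&\le s/m,&\E|h_{\theta+\zeta}-h_\theta|^2&\le C_\kappa s^2 .
\end{align*}
\end{lem}

\begin{proof}
Constants in this proof may depend on $\kappa$. Since $d\le m$, we have $\E[\zeta]^q\le C_qs^q$ for every $q\ge1$. Lemma~\ref{lem:lip} gives $|\phi_{W+\zeta_W}-\phi_W|\le C(\kappa+[\zeta])^L[\zeta]$, which proves the second-moment bound for $\phi$.

Let $\cE$ be the event that $|\im z_j^{[l]}(W+t\zeta_W)|<b$ for all $l$, all $j$ and all complex $t$ with $|t|\le1$. On $\cE$ no clipping occurs. By induction on the layers, $t\mapsto\phi_{W+t\zeta_W}$ is then holomorphic in the unit disc and continuous on its closure. Its mean over the unit circle is therefore $\phi_W$. Both $\cE$ and the law of $\zeta$ are invariant under multiplication of $\zeta$ by a complex number of modulus one. Averaging over this number gives
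\[
\E\big[1_{\cE}\,(\phi_{W+\zeta_W}-\phi_W)\big]=0 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bias}
|\E\phi_{W+\zeta_W}-\phi_W|\le Cs\,\Prob(\cE^c)^{1/2}.
\end{equation}

To bound $\Prob(\cE^c)$, let $\Pi$ be the Euclidean projection onto the convex set $D=\{V:[V]\le1\}$. Gaussian concentration gives $\Prob(\zeta_W\notin D)\le e^{-cm/s^2}$ for small $s$. Fix $l$, $j$ and $t$. By Lemma~\ref{lem:lip}, the quantity $\im z_j^{[l]}(W+\Pi(t\zeta_W))$ is a $C$-Lipschitz function of $\zeta_W$. It changes sign when $t\zeta_W$ is conjugated, and conjugation preserves the law of $t\zeta_W$. So it has mean zero, and its absolute value exceeds $b/2$ with probability at most $2e^{-c/s^2}$.

When $\zeta_W\in D$, we have $\Pi(t\zeta_W)=t\zeta_W$, and $t\mapsto z_j^{[l]}(W+t\zeta_W)$ is $C\sqrt m$-Lipschitz on the disc. Take a net of the disc with mesh $c/\sqrt m$ and at most $Cm$ points. A union bound over the net and the neurons gives
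\[
\Prob(\cE^c)\le Cm^2e^{-c/s^2}.
\]
For small $c_\kappa$, the right side of \eqref{eq:bias} is thus at most $s/(\kappa m^{3/2})$. Since $\zeta_a$ is centered and independent of $\zeta_W$, we have $\E h_{\theta+\zeta}=a\cdot\E\phi_{W+\zeta_W}$. As $|a|\le\kappa\sqrt m$, both bias bounds follow.

Finally, by Lemma~\ref{lem:lip}, the local Lipschitz constant of $\zeta\mapsto h_{\theta+\zeta}$ is at most $C(\kappa+[\zeta])^L$. The Gaussian Poincar\'e inequality bounds the variances of its real and imaginary parts by $Cs^2$. Together with the bias bound, this proves the last estimate.
\end{proof}

The next lemma is a self-normalized form of Gaussian decoupling. It handles the fact that $h_\theta$ and $Q\hini$ both depend on $a_0$.

\begin{lem}\label{lem:decouple}
Let $a\sim N(0,I_p)$, let $A,B:\R^p\to L^2(\mu)$ be linear, and let $g\in L^2(\mu)$. For every real $t$,
\[
\E\exp\Big\{t\big(\ip{Aa+g}{Ba}-\ip AB_\HS\big)-t^2\norm B_\op^2\big(\norm{Aa+g}^2+\norm A_\HS^2\big)\Big\}\le1 .
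\]
\end{lem}

\begin{proof}
Let $a'$ be an independent copy of $a$, and put $w=A(a+a')+g$. The exponent is the conditional expectation, given $a$, of
\[
Z=t\ip w{B(a-a')}-t^2\norm B_\op^2\norm w^2 .
\]
By Jensen's inequality it suffices to show $\E e^Z\le1$. The vector $a-a'\sim N(0,2I_p)$ is independent of $w$. Hence
\[
\E[e^Z\mid w]=\exp\big(t^2|B^*w|^2-t^2\norm B_\op^2\norm w^2\big)\le1.\qedhere
\]
\end{proof}

We use the PAC-Bayes inequality in the following form. Let $X$ be a random variable with $\E_Xe^{G(X,\omega)}\le1$ for every $\omega\in\C^M$, and let $\zeta$ be as in Lemma~\ref{lem:complex}. Then, with probability at least $1-e^{-u}$ over $X$,
\begin{equation}\label{eq:pb}
\E_\zeta G(X,\Delta+\zeta)\le\frac{|\Delta|^2}{2s^2}+u\qquad\text{for all }\Delta\in\R^M .
\end{equation}
Indeed, Markov's inequality gives $\E_\zeta e^{G(X,\zeta)}\le e^u$ with this probability. The relative entropy of $\Delta+\zeta$ with respect to $\zeta$ is $|\Delta|^2/(2s^2)$, so \eqref{eq:pb} follows from the Donsker--Varadhan inequality. In our applications $G$ grows at most polynomially in $\omega$, so its expectations exist.

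Under (B) we use a direct estimate instead of complex noise.

\begin{lem}\label{lem:width}
Assume (B), and let $W_0\in\cG$, $\kappa\ge1$ and $R>0$. Define
\[
\cF=\big\{v\cdot\phi_{W_0}+a\cdot(\phi_W-\phi_{W_0}):\ |v|\le R,\ |a|\le\kappa\sqrt m,\ |W-W_0|\le R\big\}.
\]
For every linear $B:\R^p\to L^2(\mu)$ and $\xi\sim N(0,I_p)$,
\[
\E\sup_{g\in\cF}|\ip g{B\xi}|\le C\kappa R\,\norm B_\op\sqrt{\log m}.
\]
\end{lem}

\begin{proof}
Normalize $\norm B_\op=1$. The first summand contributes at most $R\,\E|\Phi_{W_0}^*B\xi|\le R\norm{\Phi_{W_0}}_\HS\le CR$. For the second, let $w_j$ be the rows of $W_0$ and put
\[
Z_j(\delta)=\ip{\sigma((w_j+\delta)\cdot\phi^{[0]})-\sigma(w_j\cdot\phi^{[0]})}{B\xi}.
\]
The matrix $\Gamma=\int\phi^{[0]}(\phi^{[0]})^\top d\mu$ has trace at most $2$, and
\[
\E(Z_j(\delta)-Z_j(\delta'))^2\le C(\delta-\delta')^\top\Gamma(\delta-\delta').
\]
Since $Z_j(0)=0$, the Sudakov--Fernique inequality gives $\E\sup_{|\delta|\le\rho}|Z_j(\delta)|\le C\rho$. This supremum is also $C\rho$-Lipschitz in $\xi$.

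Let $\rho_k=2^kR/\sqrt m$ for integers $0\le k\le\lceil\log_2m\rceil$, and put
\[
T=\max_{j,k}\ \rho_k^{-1}\sup_{|\delta|\le\rho_k}|Z_j(\delta)|.
\]
Gaussian concentration and a union bound give $\E T\le C\sqrt{\log m}$. For $|\delta|\le R$ we have $|Z_j(\delta)|\le T(2|\delta|+R/\sqrt m)$. If $\delta_j$ are the rows of $W-W_0$, then
\[
|\ip{a\cdot(\phi_W-\phi_{W_0})}{B\xi}|\le\kappa\Big(\sum_jZ_j(\delta_j)^2\Big)^{1/2}\le3\kappa RT.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inherit}}

We may assume $\eta^2r\ge1$, since otherwise the probability bound is vacuous for large $C$. In particular $\eta\ge(m+1)^{-1/2}$. Put $B=Q\Phi_{W_0}$ and $\psi=Ba_0=Q\hini$, so that $\norm B_\HS^2=\tau^2$ and $\norm B_\op^2=\lambda$. By Bernstein's inequality and $r\le m+1$, the bounds
\begin{equation}\label{eq:basic}
|a_0|\le3\sqrt m,\qquad\big|\norm\psi^2-\tau^2\big|\le\eta\tau^2
\end{equation}
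hold with probability at least $1-Ce^{-c\eta^2r}$. We will show that, outside a further event of probability $Ce^{-c\eta^2r}$, every $\theta$ in the ball satisfies
\begin{equation}\label{eq:goal}
\big|\ip{h_\theta-f}\psi-\tau^2\big|\le C\eta\big(\tau^2+\norm{h_\theta-f}^2\big).
\end{equation}

This suffices. Indeed, let $U=\norm{h_\theta-f}^2$ and $V=\norm{h_\theta-\psi-f}^2+\tau^2$. By \eqref{eq:basic}, \eqref{eq:goal} and $\tau^2\le V$,
\[
|V-U|=\big|\norm\psi^2+\tau^2-2\ip{h_\theta-f}\psi\big|\le C\eta(U+V).
\]
Replacing $\eta$ by a small constant multiple of itself gives \eqref{eq:corr} and \eqref{eq:decomp}.

\medskip\noindent\emph{Case (A).} Put $s^2=c_1\tau^2/\log m$ and $R^2=\eta^2rs^2$. Since $\tau\le C$, we can choose $c_1$ so that $s\le\min(\tau,1/2)$ and Lemma~\ref{lem:complex} applies with $\kappa=4$. Then $R/\sqrt m\le2\eta s\le1$. On the event \eqref{eq:basic}, every $\theta$ with $|\theta-\theta_0|\le R$ therefore has $[\theta]\le4$.

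For $\omega=(\omega_W,\omega_a)\in\C^M$ define
\[
A_\omega v=Q\big(v\cdot\re\phi_{W_0+\omega_W}\big),\qquad
g_\omega=Q\big(\re(\omega_a\cdot\phi_{W_0+\omega_W})-f\big).
\]
Neither depends on $a_0$, and $A_\omega a_0+g_\omega=Q(\re h_{\theta_0+\omega}-f)$. Apply \eqref{eq:pb} with $X=a_0$ and $u=\eta^2r$ to the exponent in Lemma~\ref{lem:decouple}, once for each of $t=\pm\eta/\lambda$. Take $\Delta=\theta-\theta_0$ and $\omega=\Delta+\zeta$, and divide by $\eta/\lambda$. Since $\lambda r=\tau^2$, with probability at least $1-2e^{-\eta^2r}$ all $\theta$ in the ball satisfy
\begin{equation}\label{eq:main}
\Big|\E_\zeta\ip{A_\omega a_0+g_\omega}\psi-\E_\zeta\ip{A_\omega}B_\HS\Big|
\le\eta\,\E_\zeta\big(\norm{A_\omega a_0+g_\omega}^2+\norm{A_\omega}_\HS^2\big)+\tfrac32\eta\tau^2 .
\end{equation}

Now $\theta_0+\omega=\theta+\zeta$, so Lemma~\ref{lem:complex} applies at $\theta$. Lemma~\ref{lem:lip} gives $\norm{\Phi_W-\Phi_{W_0}}_\HS\le CR/\sqrt m\le C\eta\tau$. Using also $Q\psi=\psi$, we obtain
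\begin{align*}
\big|\E_\zeta\ip{A_\omega a_0+g_\omega}\psi-\ip{h_\theta-f}\psi\big|&\le\norm\psi\,s/m,\\
\big|\E_\zeta\ip{A_\omega}B_\HS-\tau^2\big|&\le\tau\,(s/m+C\eta\tau),\\
\E_\zeta\norm{A_\omega a_0+g_\omega}^2&\le2\norm{h_\theta-f}^2+Cs^2,\\
\E_\zeta\norm{A_\omega}_\HS^2&\le C(\tau^2+s^2).
\end{align*}
Since $s\le\tau$, $\norm\psi\le2\tau$ and $1/m\le2\eta$, substitution into \eqref{eq:main} gives \eqref{eq:goal}.

\medskip\noindent\emph{Case (B).} Put $R^2=c_1\eta^2\tau^2r/\log m$, with $c_1$ so small that $R\le\sqrt m$. Let $\cF$ be the class in Lemma~\ref{lem:width} with $\kappa=4$. It does not depend on $a_0$. On the event \eqref{eq:basic}, it contains
\[
h_\theta-\hini=(a-a_0)\cdot\phi_{W_0}+a\cdot(\phi_W-\phi_{W_0})
\]
for every $\theta$ with $|\theta-\theta_0|\le R$. Lemma~\ref{lem:width} gives $\E\sup_{g\in\cF}|\ip g\psi|\le C\eta\tau^2$.

For integers $k\ge1$, let $\cF_k=\{g\in\cF:\norm{Q(g-f)}\le k\tau\}$. When $\cF_k$ is not empty, let $Z_k=\sup_{g\in\cF_k}|\ip{g-f}\psi|$. Comparison with one fixed element of $\cF_k$, together with $\sqrt\lambda=\tau/\sqrt r\le\eta\tau$, gives
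\[
\E Z_k\le C\eta\tau^2+k\tau\sqrt\lambda\le Ck\eta\tau^2 .
\]
The variable $Z_k$ is $k\tau\sqrt\lambda$-Lipschitz in $a_0$, so $\Prob(Z_k>\E Z_k+\eta k^2\tau^2)\le e^{-\eta^2k^2r/2}$. These probabilities sum to at most $Ce^{-\eta^2r/2}$. Outside the corresponding events, choosing the least $k$ with $g\in\cF_k$ shows that
\[
|\ip{g-f}\psi|\le C\eta\big(\tau^2+\norm{Q(g-f)}^2\big)\qquad\text{for all }g\in\cF .
\]
Take $g=h_\theta-\hini$. Then $\ip{g-f}\psi=\ip{h_\theta-f}\psi-\norm\psi^2$ and $\norm{Q(g-f)}\le\norm{h_\theta-f}+\norm\psi$. With \eqref{eq:basic}, this proves \eqref{eq:goal}.\qed

\section{Lower bounds in high dimension}\label{app:lower}

We need a lower bound on the Gram matrix of the features at a number of inputs proportional to the width. Bounds of this type are known for ReLU up to logarithms \citep{nguyen2021}. We prove the version we need by the small-ball method of \citet{km2015}.

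\begin{lem}\label{lem:gram}
In the setting of Section~\ref{sec:cost}, there are constants $\alpha,c_0\in(0,1)$ with the following property. For $N=\lfloor\alpha m\rfloor$ independent inputs $x_i\sim\mu$, the matrix $G=(\phi_{W_0}(x_i)\cdot\phi_{W_0}(x_j))_{i,j\le N}$ satisfies $G\succeq c_0I$ with high probability.
\end{lem}

\begin{proof}
We start with two general facts. Let $V_1,\dots,V_m$ be independent copies of a random vector $V\in\R^N$, and suppose that
\begin{equation}\label{eq:smallball}
\Prob(|u\cdot V|\ge c_1)\ge c_1\qquad\text{for every unit vector }u .
\end{equation}
The sets $\{v:|u\cdot v|\ge c_1\}$ form a class of VC dimension $O(N)$. If $\alpha$ is small in terms of $c_1$, then with probability $1-e^{-cm}$ each of them contains at least $c_1m/2$ of the $V_j$. In that case $m^{-1}\sum_jV_jV_j^\top\succeq(c_1^3/2)I$.

Next, write $\norm Y_q=(\E|Y|^q)^{1/q}$ for a random variable $Y$. If
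\begin{equation}\label{eq:equiv}
c\le\norm Y_2\le C\norm Y_{4/3},
\end{equation}
then $\Prob(|Y|\ge c')\ge c'$ for some $c'>0$ depending only on $c$ and $C$. This follows from $\E|Y|^{4/3}\le t^{4/3}+\norm Y_2^{4/3}\Prob(|Y|\ge t)^{1/3}$ with $t=\norm Y_2/(2C)$.

We verify \eqref{eq:smallball} layer by layer, with constants independent of $\alpha$. Here $V$ is the vector of activations of one neuron at the $N$ inputs, conditioned on the inputs and the earlier layers, and $Y=u\cdot V$. The coordinate $\beta$ only adds a positive semidefinite term to each Gram matrix.

\emph{First layer.} Here $V_i=\sigma(w\cdot x_i+\beta w')$, where $(w,w')$ is standard Gaussian. Let $\hat\sigma_q(t)$ be the normalized Hermite coefficients of $\sigma(\cdot+t)$. A Lipschitz function that is not affine is not a polynomial. So there is an integer $p>4K$ with $\hat\sigma_p(0)\ne0$. By continuity, for $w'$ in a fixed interval around zero,
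\[
|\hat\sigma_p(\beta w')|\ge c,\qquad\sum_q\hat\sigma_q(\beta w')^2\le C .
\]
This interval has constant probability. Condition on a value of $w'$ in it.

With high probability, $|x_i\cdot x_j|\le d^{-1/4}$ for all $i\ne j$. Since $N\le d^K$, Gershgorin's theorem then shows, for large $d$ and all $q\ge p$, that $\Gamma_q=((x_i\cdot x_j)^q)_{i,j}$ has spectrum in $[1/2,3/2]$. The degree-$q$ Hermite component of $Y$, as a function of $w$, has squared norm $\hat\sigma_q(\beta w')^2\,u^\top\Gamma_qu$. Let $P$ be the sum of the components of degree at most $p$. Then $\norm P_2\ge c$ and $\norm{Y-P}_2\le C$, so $c\le\norm Y_2\le C\norm P_2$. Gaussian hypercontractivity gives
\[
\norm P_2^2=\E[YP]\le\norm Y_{4/3}\norm P_4\le3^{p/2}\norm Y_{4/3}\norm P_2 .
\]
This proves \eqref{eq:equiv} conditionally on $w'$, and hence \eqref{eq:smallball}.

\emph{Later layers.} Suppose that the Gram matrix $G'$ of the preceding layer satisfies $G'\succeq\gamma^2I$ for a constant $\gamma>0$. By Lemma~\ref{lem:lip}, we may also assume that its diagonal is bounded by $C$. The preactivations of a neuron have law $N(0,G')$. Write them as $y+\gamma\xi$, with $y\sim N(0,G'-\gamma^2I)$ and $\xi\sim N(0,I)$ independent.

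The function $v(t)=\Var\sigma(t+\gamma\xi_1)$ is positive, continuous and bounded. Thus $\Var(Y\mid y)=\sum_iu_i^2v(y_i)$ is bounded above and has mean at least $c$. It therefore exceeds $c/2$ with constant probability. Condition on such a $y$. The variable $Y$ is a $C$-Lipschitz function of $\xi$, so $\norm Y_4\le|\E Y|+C\le C'\norm Y_2$. Since $\norm Y_2^2\le\norm Y_4\norm Y_{4/3}$, we obtain \eqref{eq:equiv} conditionally, and again \eqref{eq:smallball}.

It remains to choose $\alpha$ small enough for all $L-1$ layers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distance}]
Draw $N=\lfloor\alpha m\rfloor$ auxiliary inputs independently of $\theta_0$, and let $G$ be their Gram matrix as in Lemma~\ref{lem:gram}.

(i) With high probability, $W_0$ lies in $\cG$ and satisfies $\Prob(G\succeq c_0I\mid W_0)\ge1/2$. Fix such a $W_0$ and put $k=\lfloor N/2\rfloor$. The operator $\Sigma$ has the same nonzero eigenvalues as the matrix $\int\phi_{W_0}\phi_{W_0}^\top d\mu$. Let $\Pi$ project onto the top $k$ eigenvectors of this matrix, and write $\lambda_i(G)$ for the eigenvalues of $G$ in decreasing order. Then
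\[
\tau^2=\E\,\frac1N\sum_{i\le N}|(I-\Pi)\phi_{W_0}(x_i)|^2\ge\E\,\frac1N\sum_{i>k}\lambda_i(G)\ge\frac{c_0}4 .
\]
Also $\lambda\le\tr\Sigma/k\le C/m$. Hence $r\ge cm$.

(ii) Condition on $W_0\in\cG$ and on auxiliary inputs with $G\succeq c_0I$. Let $\gamma\in(0,1/2)$ be a constant to be chosen. Consider a set $J$ of $N'=N-\lfloor\gamma N\rfloor$ of these inputs, and let $\mu_J$ be the uniform measure on $J$.

The covariance of $\hini$ on $L^2(\mu_J)$ has $N'$ eigenvalues. Each is at least $c_0/N'$, and their sum is at most $C$. Removing the top $\lfloor N'/2\rfloor$ eigenfunctions gives a projection with $\tau^2\ge c_0/2$ and $r\ge cN$. Apply Theorem~\ref{thm:inherit} to $\mu_J$ with $\eta=1/2$. With probability at least $1-Ce^{-c_2N}$ over $a_0$,
\begin{equation}\label{eq:subset}
\int(h_\theta-f)^2d\mu_J\ge c_0/4\qquad\text{whenever }|\theta-\theta_0|^2\le cm/\log m .
\end{equation}
These constants do not depend on $\gamma$. Choose $\gamma$ so small that there are at most $e^{c_2N/2}$ sets $J$. Then \eqref{eq:subset} holds for all $J$ with high probability.

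Call an input \emph{bad} for $\theta$ if $(h_\theta-f)^2\ge c_0/4$ there. By \eqref{eq:subset}, every $J$ contains a bad input. So the following event $\mathcal A$ has probability tending to one, jointly over $\theta_0$ and the auxiliary inputs: every $\theta$ in the ball has at least $\gamma N$ bad auxiliary inputs.

Put $\varepsilon=\gamma c_0/8$. Suppose that $\theta_0$ is such that some $\theta$ in its ball has $\Err(h_\theta)<\varepsilon$. The bad set of this $\theta$ has $\mu$-measure less than $\gamma/2$. By Markov's inequality, $\Prob(\mathcal A\mid\theta_0)\le1/2$. The probability of such $\theta_0$ is therefore at most $2\Prob(\mathcal A^c)$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Parts (a) and (b) follow from Theorem~\ref{thm:distance}(ii), by \eqref{eq:energy} and the triangle inequality respectively.

For (c), we have $n\le N$ eventually. By Lemma~\ref{lem:gram}, the Gram matrix of the training features is then at least $c_0I$ with high probability. Changing only $a$ thus interpolates the data at squared distance at most
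\[
c_0^{-1}\sum_{i\le n}\big(f(x_i)-\hini(x_i)\big)^2 .
\]
Given $W_0\in\cG$, this has expectation at most $Cn$. So with high probability every solution of \eqref{eq:nearest} lies in the ball of Theorem~\ref{thm:distance}(ii).
\end{proof}

\section{Sharpness of the thresholds}\label{app:sharp}

The following uniform convergence statement is of the type proved by \citet{daniely2019,daniely2024}. We derive it from the lemmas above for completeness.

\begin{lem}\label{lem:unif}
In the setting of Section~\ref{sec:cost}, let $[\theta_0]\le3$ and $1\le R\le\kappa\sqrt m$ with $\kappa$ fixed. If $R^2\log m/n\to0$, then
\[
\sup_{|\theta-\theta_0|\le R}\big(\Err(h_\theta)-\Err_S(h_\theta)\big)\le o_P(1),
\]
uniformly in $\theta_0$. Under (A), the same holds for $H_\Theta$ on $|\Theta-\Theta_0|\le R$.
\end{lem}

\begin{proof}
Assume (A). Put $s^2=c_{\kappa+3}/\log m$ and fix $\gamma>0$. By Hoeffding's lemma,
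\[
G(S,\omega)=\gamma n\,(\Err-\Err_S)(\re h_{\theta_0+\omega})-\gamma^2n/8
\]
satisfies $\E_Se^{G}\le1$. Apply \eqref{eq:pb} with $u=\sqrt n$. The truncated loss is $2$-Lipschitz in the prediction. So, by Lemma~\ref{lem:complex}, replacing $\re h_{\theta+\zeta}$ by $h_\theta$ changes each averaged error by at most $Cs$. With high probability the supremum is therefore at most
\[
Cs+\frac\gamma8+\frac{R^2/(2s^2)+\sqrt n}{\gamma n}=\frac\gamma8+o(1).
\]
Since $\gamma$ is arbitrary, the claim follows. For $H_\Theta$, add independent noise to the two copies and argue in the same way.

Assume (B). Apply Lemma~\ref{lem:width}, with $\kappa+3$ in place of $\kappa$, to the empirical measure and the map $(B\xi)(x_i)=\xi_i$, for which $\norm B_\op=n^{-1/2}$. The Gaussian complexity of $\{h_\theta-\hini\}$ is then at most $CR\sqrt{\log m/n}\to0$. Symmetrization, contraction and the bounded differences inequality give the claim.
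\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The parameter $(W_0,0)$ has zero output and lies at squared distance $|a_0|^2=(1+o_P(1))m$. This proves (a).

The same parameter is feasible for \eqref{eq:nearest}. So with high probability every solution lies within $2\sqrt m$ of $\theta_0$, and Lemma~\ref{lem:unif} gives (c).

For (b), the output is linear in $a$ and $f=0$, so $\frac d{dt}|a|^2=-2\norm{h_\theta}_S^2$. The training error does not increase along the flow. With high probability, therefore,
\[
\Err_S(h_{\theta(Tm)})\le\norm{h_{\theta(Tm)}}_S^2\le\frac{|a_0|^2}{2Tm}\le\frac1T .
\]
By \eqref{eq:energy}, $|\theta(Tm)-\theta_0|^2\le Tm\,\cL_S(\theta_0)=O_P(m)$. Apply Lemma~\ref{lem:unif} with $R=\kappa\sqrt m$ and arbitrarily large fixed $\kappa$.
\end{proof}

\section{Antisymmetrical initialization}\label{app:asi}

\begin{proof}[Proof of Theorem~\ref{thm:asi}]
We work on the event $[\theta_0]\le3$. By Cauchy's estimate, $\sigma''$ is bounded on $\R$.

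\emph{Step 1: approximation of the target.} Fix $x,x'$, and let $\Gamma^{[l]}$ be the $2\times2$ Gram matrix of $\phi^{[l]}(x)$ and $\phi^{[l]}(x')$ at initialization. Condition on earlier layers with operator norms at most $3\sqrt m$. The entries of $\Gamma^{[l]}$ then have variance at most $C/m$ and mean $\E\,\sigma(u_i)\sigma(u_j)+\beta^2$, where $u\sim N(0,\Gamma^{[l-1]})$. Because $\sigma'$ and $\sigma''$ are bounded, Gaussian interpolation shows that this mean is Lipschitz in $\Gamma^{[l-1]}$ on bounded sets. Induction on $l$ gives
\[
\E\big[1_{W_0\in\cG}\,(\phi_{W_0}(x)\cdot\phi_{W_0}(x')-k_\infty(x,x'))^2\big]\le C/m .
\]

Let $\Sigma_\infty$ be the integral operator of $k_\infty$, and put $\rho=\norm{\Sigma-\Sigma_\infty}_\HS+m^{-1/2}$. Then $\rho=O_P(m^{-1/2})$ and $\Sigma_\infty\preceq\Sigma+\rho I$. Since $f=\Sigma_\infty^{1/2}g$ for some $g$ with $\norm g\le\Lambda$,
\[
\min_v\big(\norm{\Phi_{W_0}v-f}^2+\rho|v|^2\big)=\rho\,\ip f{(\Sigma+\rho I)^{-1}f}\le\rho\Lambda^2 .
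\]
The minimizer $v$ has $|v|\le\Lambda$. Its error $e_*=\Phi_{W_0}v-f$ satisfies $\norm{e_*}^2\le\rho\Lambda^2=o_P(1)$. As $v$ is independent of the training set, also $\norm{e_*}_S=o_P(1)$. Put
\[
\Theta_*=\big((W_0,a_0+v/\sqrt2),\,(W_0,a_0-v/\sqrt2)\big).
\]
Then $H_{\Theta_*}=\Phi_{W_0}v$ and $|\Theta_*-\Theta_0|\le\Lambda$.

\emph{Step 2: variation of the gradient.} Let $p^{[l]}$ be the gradient of $h_\theta(x)$ with respect to the vector $\sigma(z^{[l]})$, and let $q^{[l]}=\sigma'(z^{[l]})\odot p^{[l]}$. With a bar denoting removal of the bias coordinate or column,
\[
p^{[L-1]}=\frac{\bar a}{\sqrt m},\qquad
p^{[l-1]}=\frac{(\bar W^{[l]})^\top q^{[l]}}{\sqrt m},\qquad
\nabla_{W^{[l]}}h_\theta=q^{[l]}(\phi^{[l-1]})^\top,\qquad
\nabla_ah_\theta=\phi_W .
\]
Let $|\theta-\theta_0|\le\sqrt m$, and mark values at $\theta_0$ by a subscript $0$. The vectors $p^{[l]}$, $q^{[l]}$ and $\phi^{[l]}$ have norm at most $C$. By Lemma~\ref{lem:lip},
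\begin{align*}
|q^{[l]}-q_0^{[l]}|&\le C|p^{[l]}-p_0^{[l]}|+C\norm{p_0^{[l]}}_\infty|\theta-\theta_0|,\\
|p^{[l-1]}-p_0^{[l-1]}|&\le C|q^{[l]}-q_0^{[l]}|+Cm^{-1/2}|\theta-\theta_0|.
\end{align*}
Downward induction gives
\[
|\nabla h_\theta(x)-\nabla h_{\theta_0}(x)|\le\nu(x)\,|\theta-\theta_0|,\qquad
\nu(x)=C\Big(m^{-1/2}+\max_l\norm{p_0^{[l]}(x)}_\infty\Big).
\]
Given $W_0\in\cG$, the vector $p_0^{[l]}(x)$ is the image of $a_0$ under a linear map of norm at most $C/\sqrt m$. Its coordinates are thus centered Gaussians of variance at most $C/m$. Hence $\norm\nu_S^2=O_P(\log m/m)$.

\emph{Step 3: training.} Put $R^2=\max(\Lambda^2,t\norm f_S^2)=O_P(t)$, so that $R\le\sqrt m$ with high probability. By \eqref{eq:energy}, the flow stays within distance $R$ of $\Theta_0$ up to time $t$. For $\Theta$ in this ball, Step 2 gives
\[
|H_{\Theta_*}-H_\Theta-\nabla H_\Theta\cdot(\Theta_*-\Theta)|\le C\nu R^2 .
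\]
Write $e=H_\Theta-f$. Along the flow, the derivative of $\frac12|\Theta-\Theta_*|^2$ equals
\[
\ip e{\nabla H_\Theta\cdot(\Theta_*-\Theta)}_S\le-\tfrac12\norm e_S^2+\norm{e_*}_S^2+CR^4\norm\nu_S^2 .
\]
Integrate over $[0,t]$, and use that $\norm e_S$ does not increase. This gives
\[
\norm{H_{\Theta(t)}-f}_S^2\le\Lambda^2/t+2\norm{e_*}_S^2+CR^4\norm\nu_S^2=o_P(1).
\]
Finally, $R^2=O_P(t)$ and $t\log m/n\to0$, so Lemma~\ref{lem:unif} gives $\Err(H_{\Theta(t)})=o_P(1)$.
\end{proof}

\end{document}
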